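# Decentralized Learning from Sign Sketches: A Cube Law for Polynomial and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent kernel approximation framework of Khanduri et al. (2022), $M$ agents holding $N$ samples broadcast their labels and the signs of $P$ shared Gaussian projections of each feature vector. We determine how many of these signs are needed, uniformly in the feature dimension. We consider expected $\ell_2$ excess risk with unit-norm features, bounded labels and a target in the unit ball of the kernel's Hilbert space. The kernel is a nonconstant Lipschitz function of the angle that is positive definite in every dimension.

For every such kernel, including the neural tangent kernel, $\Theta(N^{3/2}/M)$ sign bits per agent are necessary and sufficient for the rate $N^{-1/2}$. The previous guarantee was $\mathcal O(N^2/M)$. We then consider the problems whose effective dimension permits a faster centralized rate $\epsilon$, where $1/N\ll\epsilon\le N^{-1/2}$. A total of $\mathcal O(\epsilon^{-3})$ sign bits always suffices to match this rate. This is optimal up to constants for polynomial kernels, and its exponent is optimal for Gaussian kernels when $\epsilon=N^{-\alpha}$ with $1/2\le\alpha<1$. The lower bounds hold for every learner trained on these messages, even one that knows the projections and sees the raw test point.

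## 1 Introduction

Kernel methods depend on all pairwise similarities in a dataset, which makes them awkward to use when the data are split among agents. Khanduri et al. (2022) proposed a remedy for *generalized inner-product* (GIP) kernels. Each agent reports on which side of $P$ shared random hyperplanes its samples lie. Every agent then estimates all pairwise angles, substitutes them into the kernel, and runs ridge regression. The messages do not depend on the kernel, and their length does not depend on the dimension.

Their analysis gives the minimax rate $N^{-1/2}$ with $P=\mathcal O(N)$ bits per sample, assuming that the estimated kernel is positive semi-definite (PSD). It leaves open whether a different use of the same messages could do better. It also does not cover the faster rates available when the kernel has low effective dimension. We therefore ask:

**(Q)** How many sign bits does the *best possible* learner need to match the centralized rate?

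We answer (Q) under Assumptions 1 and 2 of Section 4, which formalize the setting in the abstract.

**[A decoder that needs fewer bits]** We square the estimated kernel matrix and add an estimate of its variance. The result is always PSD. Ridge regression with this matrix attains the rate $N^{-1/2}$ with $P=\mathcal O(\sqrt N)$, with no logarithmic factor. More generally, it attains any centralized rate $\epsilon\le N^{-1/2}$, in the sense of Definition 4.1, with $NP=\mathcal O(\epsilon^{-3})$.

**[A lower bound for all decoders]** For nonconstant polynomial kernels and $N\epsilon\to\infty$, no decoder attains this guarantee in all dimensions with $NP=o(\epsilon^{-3})$. For Gaussian kernels the exponent is the same. Thus, for both families, the budget of $N^2/M$ bits per agent supports the rate $N^{-2/3}$ and no faster power $N^{-\alpha}$ with $\alpha<1$.

**[A separation from random features]** Up to logarithms, $1/\epsilon$ bounded real-valued random features per sample suffice for the rate $\epsilon$ (Rudi & Rosasco, 2017; Bach, 2017). For the Gaussian kernel at $\epsilon=N^{-\alpha}$, the sign sketch needs $N^{3\alpha-1-o(1)}$ bits per sample. The ratio approaches $N$ as $\alpha$ approaches $1$.

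**Table 1:** Communication per agent for a fixed nonconstant kernel and $1/2\le\alpha<1$. The earlier guarantees hold with high probability, and ours hold in expectation. Our lower bounds concern sign-sketch messages.

| Source | Kernel | Rate | Communication |
|---|---|---|---|
| Khanduri et al. (2022) | GIP, estimate assumed PSD | $N^{-1/2}$ | $\mathcal O(N^2/M)$ bits |
| Khanduri et al. (2022) | Random features | $N^{-1/2}$ | $\tilde{\mathcal O}(N^{3/2}/M)$ reals |
| This work | GIP (Assumption 1) | $N^{-1/2}$ | $\Theta(N^{3/2}/M)$ bits |
| This work | Polynomial | $N^{-\alpha}$ | $\Theta(N^{3\alpha}/M)$ bits |
| This work | Gaussian | $N^{-\alpha}$ | $N^{3\alpha+o(1)}/M$ bits |

Appendix A discusses related work and the origins of the tools we use.

**Notations:** We write $\circ$ for the entrywise product and $\|\cdot\|_F$ for the Frobenius norm. Powers of matrices are matrix powers. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $[t]=\{1,\dots,t\}$.

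## 2 Problem Statement

The samples $(x_a,y_a)$, $a\in[N]$, are drawn i.i.d. from a distribution $\mu$ on $\mathbb S^{d-1}\times\mathbb R$ and split equally among $M$ agents. The kernel is
$$k(x,x')=g(\psi(x,x')),\qquad \psi(x,x')=\arccos\langle x,x'\rangle,$$
with reproducing kernel Hilbert space $\mathcal H$. Let $f_\mu(x)=\mathbb E[y\mid x]$. The excess risk of a learned function is
$$\mathcal E(\hat f)=\mathbb E\big(\hat f(x)-f_\mu(x)\big)^2,$$
where the expectation covers the training data, all randomness of the algorithm, and a fresh test point $x$. With $\Sigma=\mathbb E[k(x,\cdot)\otimes k(x,\cdot)]$, the effective dimension is
$$\mathcal D(\lambda)=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big].$$

The agents share a matrix $\Omega$ with independent rows $\omega_1,\dots,\omega_P\sim\mathcal N(0,I_d)$. For each sample they broadcast its label and its *sign sketch*
$$s(x)=\big(\operatorname{sign}\langle\omega_j,x\rangle\big)_{j\in[P]}.$$
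These are the messages of Khanduri et al. (2022), written with $\pm1$ entries.

**Definition 2.1 (Decoder).** A decoder is any measurable, possibly randomized, map from $\Omega$ and $(s(x_a),y_a)_{a\in[N]}$ to a function $\hat f:\mathbb S^{d-1}\to\mathbb R$.

## 3 The Proposed Algorithm

The products $s_j(x)s_j(x')$ have mean $\rho=1-2\psi(x,x')/\pi$ (Charikar, 2002). Hence $k(x,x')=h(\rho)$, where
$$h(\rho)=g\big(\pi(1-\rho)/2\big).$$
Let $\dot h=h'$ on $(-1,1)$, and set $\dot h(\pm1)=0$. Each agent can run the following decoder without further communication.

> **Algorithm 1** Prediction with the second moment of the estimated kernel
>
> 1. **Input:** the messages, a parameter $\lambda>0$ and a query $x$. Set $m=N+1$ and $x_m=x$.
> 2. Let $\mathbf s_j=(s_j(x_a))_{a\in[m]}$ and $\mathbf S=\frac1P\sum_j\mathbf s_j\mathbf s_j^T$.
> 3. Applying $h$ and $\dot h$ entrywise, form $\mathbf K_P=h(\mathbf S)/m$ and $\mathbf J=\dot h(\mathbf S)/m$.
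> 4. Set $\mathbf W=\mathbf K_P^2+\frac1P\big[\mathbf J^2\circ\mathbf S-(\mathbf J\circ\mathbf S)^2\big]$.
> 5. Set $\mathbf H=\mathbf W(\mathbf W+\lambda^2I)^{-1}$.
> 6. **Return** $\hat f(x)=\sum_{a\le N}\mathbf H_{ma}\,y_a$.

To interpret Step 4, define the estimated influence of the $j$th hyperplane on $\mathbf K_P$ as
$$\mathbf D_j=\tfrac1P\,\mathbf J\circ(\mathbf s_j\mathbf s_j^T-\mathbf S).$$
The matrix $\mathbf J\circ\mathbf s_j\mathbf s_j^T$ equals $\operatorname{diag}(\mathbf s_j)\mathbf J\operatorname{diag}(\mathbf s_j)$, so its square is $\mathbf J^2\circ\mathbf s_j\mathbf s_j^T$. Therefore
$$\mathbf W=\mathbf K_P^2+\sum_{j=1}^P\mathbf D_j^2. \tag{1}$$
The second term relaxes the regularization in the directions where $\mathbf K_P$ is unreliable. In those directions, the labels correct the error of the sketch.

**Remark 1.** By (1), $\mathbf W$ is always PSD. The PSD assumption in Remark 3 of Khanduri et al. (2022) can fail even for the linear kernel. For two antipodal points, their estimated matrix has off-diagonal entries $-1$, and its diagonal entries are below $1$ unless exactly half of the signs are positive.

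## 4 Main Results

**Assumption 1.** We have $g(\psi)=\sum_{q\ge0}a_q\cos^q\psi$ with $a_q\ge0$ and $g(0)\le1$. Moreover, $g$ is $G$-Lipschitz on $[0,\pi]$ for some $G\ge1$.

**Assumption 2.** We have $|y|\le1$ almost surely, and $f_\mu\in\mathcal H$ with $\|f_\mu\|_{\mathcal H}\le1$.

The expansion in Assumption 1 is equivalent to positive definiteness on spheres of all dimensions (Schoenberg, 1942). The assumption covers normalized polynomial kernels, Gaussian kernels $g(\psi)=e^{-\kappa(1-\cos\psi)}$, and the ReLU neural tangent kernel (NTK) $g(\psi)=(\pi-\psi)\cos\psi/(2\pi)$. Unbiased rounding of the labels to $\pm1$ preserves Assumption 2, so a label costs one bit.

**Definition 4.1 (Problems with centralized rate $\epsilon$).** Let $\Pi_d(\epsilon)$ be the set of distributions that satisfy Assumption 2 and $\mathcal D(\epsilon)\le N\epsilon$. The best dimension-free risk of a decoder on this class is
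$$\mathcal R(N,P,\epsilon)=\sup_d\ \inf_{\text{decoders}}\ \sup_{\mu\in\Pi_d(\epsilon)}\mathcal E(\hat f).$$

This is the usual balance between bias and variance (Caponnetto & De Vito, 2007). With the raw data, risk at most $4\epsilon$ is attainable on $\Pi_d(\epsilon)$; see the end of Appendix B. Since $\mathcal D(\lambda)\le1/\lambda$, the condition on $\mathcal D$ is automatic when $\epsilon\ge N^{-1/2}$.

We first bound the bias and the degrees of freedom of Algorithm 1 on a fixed dataset.

**Lemma 4.2 (Approximation).** *Let Assumption 1 hold, $0<\lambda\le1$ and $P\ge G/\lambda$. Fix unit vectors $x_1,\dots,x_m$ and a function $f$ with $\|f\|_{\mathcal H}\le1$. Put $\mathbf K=[k(x_a,x_b)]/m$ and $\mathbf f=(f(x_a))_a/\sqrt m$. Then*
$$\mathbb E_\Omega\|(I-\mathbf H)\mathbf f\|^2\le C\lambda,\qquad 
\mathbb E_\Omega\operatorname{tr}\mathbf H\le2\operatorname{tr}\big[\mathbf K(\mathbf K+\lambda I)^{-1}\big]+\frac{CG}{P\lambda^2}.$$

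The lemma does not require $\|\mathbf K_P-\mathbf K\|\le\lambda$. The error of the sketch instead costs $G/(P\lambda^2)$ additional degrees of freedom.

**Theorem 4.3 (Generalization performance).** *Under Assumptions 1 and 2, for $0<\lambda\le1$ and $P\ge G/\lambda$, Algorithm 1 satisfies*
$$\mathcal E(\hat f)\le C\left(\lambda+\frac{\mathcal D(\lambda)}N+\frac{G}{NP\lambda^2}\right).$$
*In particular, if $\epsilon\le N^{-1/2}$ and $NP\ge G\epsilon^{-3}$, then $\mathcal R(N,P,\epsilon)\le C\epsilon$.*

The next theorem limits what any other decoder can achieve.

**Theorem 4.4 (Lower bounds).** *Let $g$ satisfy Assumption 1 and be nonconstant, so that $a_*=\max_{q\ge1}2^{-q}a_q>0$.*

1. *If $\epsilon\ge N^{-1/2}$, then $\mathcal R(N,P,\epsilon)\ge c\,a_*/P$.*
2. *Suppose that $g$ is a polynomial of degree $L$ in $\cos\psi$. There is a constant $C_g$ such that, for every $A\ge2$,*
$$N\epsilon\ge C_g\log^LA\quad\text{and}\quad NP\le\frac1{C_gA^7\epsilon^3}\qquad\Longrightarrow\qquad\mathcal R(N,P,\epsilon)\ge A\epsilon.$$
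3. *Suppose that $g$ is Gaussian with fixed $\kappa>0$. Fix $\alpha\in[1/2,1)$ and $\delta>0$. If $P\le N^{3\alpha-1-\delta}$, then $N^\alpha\,\mathcal R(N,P,N^{-\alpha})\to\infty$ as $N\to\infty$.*

For parts 2 and 3, we place many points in each of several low-dimensional subspaces and let the target depend on one additional weak coordinate. Real-valued projections would expose that coordinate as a violation of the linear relations among the points. We show that its effect on the signs can, with high probability, be reproduced by slightly moving each hyperplane within the original subspaces. The hyperplanes then carry only second-order information about it.

**Corollary 1 (Communication requirements).** *Fix a nonconstant kernel satisfying Assumption 1, and let $N\to\infty$.*

1. *$\mathcal R(N,P,N^{-1/2})=\mathcal O(N^{-1/2})$ if and only if $P/\sqrt N$ is bounded away from zero.*
2. *If the kernel is polynomial, $\epsilon\le N^{-1/2}$ and $N\epsilon\to\infty$, then $\mathcal R(N,P,\epsilon)=\mathcal O(\epsilon)$ if and only if $NP\epsilon^3$ is bounded away from zero.*

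*The thresholds are thus $\Theta(N^{3/2}/M)$ and $\Theta(\epsilon^{-3}/M)$ bits per agent, respectively.*

*Proof.* Suppose $NP\epsilon^3\ge b>0$ and $\epsilon\le N^{-1/2}$. Then $P\ge b/\epsilon$, and Theorem 4.3 with $\lambda=\epsilon\max\{1,G/b\}$ gives sufficiency in both parts. Necessity follows from parts 1 and 2 of Theorem 4.4, the latter with $A$ arbitrarily large. ∎

**Remark 2 (Scope).** The lower bounds use large $d$. They do not cover other message formats, or learners that also use raw training features. The hard distributions satisfy the effective-dimension condition at the scale $\epsilon$, but need not have polynomial eigenvalue decay at all scales. Some restriction on the kernel is needed at fast rates, because for $g(\psi)=1-2\psi/\pi$ the signs are themselves random features. We do not determine the threshold for the NTK when $\epsilon\ll N^{-1/2}$.

# Appendix

## A Relevant Literature

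The closest work is Khanduri et al. (2022), from which we take the model and the messages. Their generalization proof makes the kernel error smaller than $\lambda$ in operator norm, which leads to $P$ of order $G^2/\lambda^2$. Lower bounds for binary embeddings (Yi et al., 2015; Dirksen & Stollenwerk, 2020) concern the recovery of pairwise distances, which a learner need not achieve. Dirksen et al. (2022) bound the operator-norm error of correlation matrices estimated from signs.

Other work uses different messages. Zhang et al. (2019) round random Fourier features built for a given kernel. Hill & Slawski (2026) study linear regression from dithered coordinates, and Acharya et al. (2019) pass compressed models between agents. Zhu & Lafferty (2018) prove lower bounds for arbitrary messages in a Gaussian sequence model. There, roughly one bit per effective dimension per agent restores the centralized rate. In Corollary 1, a smaller effective dimension requires *more* sign bits to match the centralized rate.

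Several of our tools are standard. Squaring an indefinite kernel matrix corresponds to coefficient regularization (Sun & Wu, 2011). The sum in (1) is an infinitesimal jackknife estimate (Efron, 1982). Including the query with label zero comes from Vovk (2001) and Azoury & Warmuth (2001), and the leave-one-out analysis follows Forster & Warmuth (2002). The lower bound uses an Assouad-type reduction and a second-moment calculation familiar from spiked covariance models (Berthet & Rigollet, 2013). To our knowledge, the use of the jackknife term as part of the kernel and the coupling in Lemma C.1 are new.

## B Generalization Performance: Proofs of Lemma 4.2 and Theorem 4.3

We first show that positive definiteness and Lipschitz continuity together control the second derivative.

**Lemma B.1.** *Under Assumption 1, for $\rho\in(-1,1)$,*
$$|h'(\rho)|\le CG,\qquad(1-\rho^2)|h'(\rho)|\le C,\qquad(1-\rho^2)|h''(\rho)|\le CG.$$

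*Proof.* The first bound is the Lipschitz condition. Let $\psi=\pi(1-\rho)/2$, $\psi_0=\min\{\psi,\pi-\psi\}$ and $z=\cos\psi_0<1$. We have $\sin^2\psi\le2(1-z)$, and the binomial theorem gives
$$q(1-z)z^{q-1}+\tbinom q2(1-z)^2z^{q-2}\le1-z^q.$$
Differentiating the series for $g$ term by term,
$$\sin\psi\,|g'(\psi)|\le\sum_qa_q\,qz^{q-1}\sin^2\psi\le2\sum_qa_q(1-z^q)\le2,$$
$$\sin^2\psi\,|g''(\psi)|\le\sum_qa_q\big[q(q-1)z^{q-2}\sin^4\psi+qz^q\sin^2\psi\big]\le8\sum_qa_q(1-z^q).$$
The last sum equals $g(0)-g(\psi_0)\le G\psi_0\le\frac\pi2G\sin\psi$. Finally, $1-\rho^2=4\psi(\pi-\psi)/\pi^2\le2\sin\psi$. ∎

Now fix $x_1,\dots,x_m$ and take expectations over $\Omega$. Define
$$\bar{\mathbf S}=\mathbb E\mathbf S,\qquad
\bar{\mathbf D}_j=\frac1{mP}\,\dot h(\bar{\mathbf S})\circ(\mathbf s_j\mathbf s_j^T-\bar{\mathbf S}),\qquad
\mathbf E=\mathbf K_P-\mathbf K-\sum_j\bar{\mathbf D}_j.$$
The matrices $\bar{\mathbf D}_j$ are symmetric, independent and centered.

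**Lemma B.2.** *The following bounds hold.*

(a) $\|\bar{\mathbf D}_j\|_F\le CG/P$ *and* $\mathbb E\sum_j\|\bar{\mathbf D}_j\|_F^2\le CG/P$.

(b) $\mathbb E\|\mathbf E\|_F^2\le CG^2/P^2$.

(c) *For each $l\in[P]$, almost surely,* $\mathbb E\big[\sum_j\|\mathbf D_j-\bar{\mathbf D}_j\|_F^2\,\big|\,\omega_l\big]\le CG^2/P^2$.

*Proof.* Each squared Frobenius norm is the average of the squared entries after multiplying the matrix by $m$. It therefore suffices to treat one rescaled entry. Let $\xi_j,\hat\rho,\rho$ be the corresponding entries of $\mathbf s_j\mathbf s_j^T,\mathbf S,\bar{\mathbf S}$. Put $v=1-\rho^2=\operatorname{Var}\xi_j$ and $\Delta=\hat\rho-\rho$. If $v=0$, all the entries in question vanish almost surely, so assume $v>0$.

Part (a) follows from $|h'(\rho)|\le CG$ and $v\,h'(\rho)^2\le CG$.

Let $\phi=\Delta^2/(v+|\Delta|)$. We claim that
$$|h(\hat\rho)-h(\rho)-\dot h(\rho)\Delta|\le CG\phi,\qquad
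(\dot h(\hat\rho)-\dot h(\rho))^2(1-\hat\rho^2)\le CG^2\phi. \tag{2}$$
If $|\Delta|\le v/4$, then $1-z^2\in[v/2,3v/2]$ for all $z$ between $\rho$ and $\hat\rho$. Hence $|h''|\le CG/v$ there, and (2) follows from Taylor's theorem and $\Delta^2/v\le2\phi$. If $|\Delta|>v/4$, then $|\Delta|\le5\phi$ and $1-\hat\rho^2\le6|\Delta|$, so (2) follows from the Lipschitz bound.

Next, $\mathbb E\phi^2\le7/P^2$. Indeed, if $v<1/P$, then $\mathbb E\phi^2\le\mathbb E\Delta^2=v/P$. Otherwise,
$$\mathbb E\phi^2\le\frac{\mathbb E\Delta^4}{v^2}\le\frac3{P^2}+\frac4{vP^3}\le\frac7{P^2}.$$
Together with (2), this proves (b).

For (c), use $\sum_j(\xi_j-\hat\rho)=0$ and $\Delta^2\le3\phi$ to obtain
$$\frac1{P^2}\sum_j\big[\dot h(\hat\rho)(\xi_j-\hat\rho)-\dot h(\rho)(\xi_j-\rho)\big]^2
=\frac{(\dot h(\hat\rho)-\dot h(\rho))^2(1-\hat\rho^2)+\dot h(\rho)^2\Delta^2}P\le\frac{CG^2\phi}P.$$
The function $\phi$ is $1$-Lipschitz in $\Delta$, and resampling $\omega_l$ changes $\Delta$ by at most $2/P$. Hence $\mathbb E[\phi\mid\omega_l]\le\mathbb E\phi+2/P\le C/P$. ∎

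For $z>0$ and a PSD matrix $\mathbf A$, write $F_z(\mathbf A)=\operatorname{tr}[\mathbf A(\mathbf A+zI)^{-1}]$. This function is monotone and concave. Its derivative in a PSD direction $\mathbf B$ is $z\operatorname{tr}[(\mathbf A+zI)^{-2}\mathbf B]$, so
$$F_z(\mathbf A+\mathbf B)\le F_z(\mathbf A)+\operatorname{tr}(\mathbf B)/z. \tag{3}$$

**Proof of Lemma 4.2.** *Bound for the bias.* By (1) and the formula for the optimal value of ridge regression,
$$\|(I-\mathbf H)\mathbf f\|^2\le\mathbf f^T(I-\mathbf H)\mathbf f
=\min_{u,v_1,\dots,v_P}\Big\|\mathbf f-\mathbf K_Pu-\sum_j\mathbf D_jv_j\Big\|^2+\lambda^2\Big(\|u\|^2+\sum_j\|v_j\|^2\Big).$$
Let $\mathbf V=\mathbb E\sum_j\bar{\mathbf D}_j^2$, and choose
$$u=(\mathbf K+\lambda I+\mathbf V/\lambda)^{-1}\mathbf f,\qquad v_j=\bar{\mathbf D}_ju/\lambda.$$
The vector $u$ is deterministic. Since $\|f\|_{\mathcal H}\le1$, we have $\mathbf f\mathbf f^T\preceq\mathbf K$, and so $u^T(\mathbf K+\lambda I+\mathbf V/\lambda)u\le1$. Thus
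$$\|u\|^2\le1/\lambda,\qquad u^T\mathbf Vu\le\lambda,\qquad\mathbb E\sum_j\|v_j\|^2\le1/\lambda.$$
The expected penalty is therefore at most $2\lambda$. The residual equals
$$\lambda u-\sum_j\bar{\mathbf D}_ju-\mathbf Eu+\frac1\lambda\Big(\mathbf V-\sum_j\bar{\mathbf D}_j^2\Big)u-\sum_j(\mathbf D_j-\bar{\mathbf D}_j)v_j.$$
We bound the expected squared norms of these five terms.

- The first is at most $\lambda$.
- The second equals $u^T\mathbf Vu\le\lambda$.
- The third is at most $CG^2/(P^2\lambda)$, by Lemma B.2(b).
- The fourth term is a sum of independent centered vectors. By Lemma B.2(a), it contributes at most
$$\lambda^{-2}\sum_j\mathbb E\|\bar{\mathbf D}_j^2u\|^2\le\frac{CG^2}{P^2\lambda^2}\,u^T\mathbf Vu\le\frac{CG^2}{P^2\lambda}.$$
- For the fifth, note that $v_l$ depends only on $\omega_l$. The Cauchy–Schwarz inequality and Lemma B.2(c) give the bound
$$\sum_l\mathbb E\Big[\|v_l\|^2\sum_j\|\mathbf D_j-\bar{\mathbf D}_j\|_F^2\Big]\le\frac{CG^2}{P^2\lambda}.$$

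Since $P\ge G/\lambda$, each bound is at most $C\lambda$.

*Bound for the trace.* We have $\mathbf W\preceq2\mathbf K^2+\mathbf B$, where $\mathbf B=2(\mathbf K_P-\mathbf K)^2+\sum_j\mathbf D_j^2$. Lemma B.2 and $P\ge G$ give $\mathbb E\operatorname{tr}\mathbf B\le CG/P$. By (3),
$$\mathbb E\operatorname{tr}\mathbf H=\mathbb EF_{\lambda^2}(\mathbf W)\le F_{\lambda^2}(2\mathbf K^2)+\frac{CG}{P\lambda^2}.$$
Finally, $2z^2/(2z^2+\lambda^2)\le2z/(z+\lambda)$ for $z\ge0$, so $F_{\lambda^2}(2\mathbf K^2)\le2F_\lambda(\mathbf K)$. ∎

**Proof of Theorem 4.3.** Give the test point its own label $y_m$, and let $\hat y_a=\sum_{b\ne a}\mathbf H_{ab}y_b$. Permuting the samples permutes the rows and columns of $\mathbf H$. By exchangeability,
$$\mathcal E(\hat f)=\frac1m\sum_a\mathbb E(\hat y_a-f_\mu(x_a))^2.$$
Condition on $\Omega$ and the features, and take $f=f_\mu$. The labels are independent with variance at most $1$, so the $a$th term is at most
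$$\big(\sqrt m\,[(\mathbf H-I)\mathbf f]_a-\mathbf H_{aa}f(x_a)\big)^2+\sum_{b\ne a}\mathbf H_{ab}^2.$$
Since $|f|\le1$ and $\operatorname{tr}\mathbf H^2\le\operatorname{tr}\mathbf H$,
$$\mathcal E(\hat f)\le2\,\mathbb E\|(I-\mathbf H)\mathbf f\|^2+\frac2m\,\mathbb E\operatorname{tr}\mathbf H. \tag{4}$$
The nonzero eigenvalues of $\mathbf K$ are those of the empirical covariance operator, whose mean is $\Sigma$. Jensen's inequality gives $\mathbb EF_\lambda(\mathbf K)\le\mathcal D(\lambda)$, and Lemma 4.2 proves the first claim. For the second, take $\lambda=\epsilon$ and note that $P\ge G/(N\epsilon^3)\ge G/\epsilon$. ∎

With the raw data, one may use $\mathbf H=\mathbf K(\mathbf K+\epsilon I)^{-1}$ in (4). Then $\|(I-\mathbf H)\mathbf f\|^2\le\epsilon$, which gives the centralized bound $4\epsilon$ stated in Section 4.

## C Lower Bounds: Proof of Theorem 4.4

### C.1 Absorbing a perturbation into the hyperplane

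Let $t\ge6$ and $r=\lceil400\log t\rceil$. Fix unit vectors $c_1,\dots,c_t\in\mathbb R^r$ with $|\langle c_l,c_{l'}\rangle|\le1/10$ for $l\ne l'$. Such vectors exist: for uniformly random vectors in $\{\pm r^{-1/2}\}^r$, Hoeffding's inequality bounds the failure probability by $2\binom t2e^{-r/200}<1$. Any set of at most five of them has Gram matrix at least $0.6I$.

Fix $i\in[t]$ and an offset $o\in\mathbb R$. Write $\ell_l(w)=o+\langle c_l,w\rangle$. For $w\in\mathbb R^r$ and $a\in\mathbb R^t$, define
$$\operatorname{Obs}(w,a)=\Big(\big(\operatorname{sign}(\ell_l(w)+a_l)\big)_{l\in[t]},\ \ell_i(w)+a_i\Big).$$
This records all the signs and one exact value. The exact value will account for the raw test point.

**Lemma C.1 (Coupling).** *There is an absolute constant $C_0$ with the following property. For every $u\in\{\pm1\}^t$ and $\zeta\in\mathbb R$, a vector $w\sim\mathcal N(0,I_r)$ can be coupled with a vector $w'$ so that*
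$$\Pr\big[\operatorname{Obs}(w,\zeta u)\ne\operatorname{Obs}(w',0)\big]\le C_0t^4\zeta^4.$$
*Moreover, $w'$ has a density $\Lambda_\zeta$ relative to $\mathcal N(0,I_r)$, and in $L^2(\mathcal N(0,I_r))$,*
$$\|\Lambda_\zeta-1\|^2\le C_0t^2\zeta^2,\qquad\|\Lambda_\zeta+\Lambda_{-\zeta}-2\|\le C_0t^2\zeta^2.$$

*Proof. Few of the forms are close to zero.* Let $\theta(w)$ be the fifth smallest of the numbers $|\ell_l(w)|$. It is a $1$-Lipschitz function. Any five of the forms have joint density at most $C$, so $\Pr[\theta\le z]\le C(tz)^5$. Integrating gives $\mathbb E\theta^{-4}\le Ct^4$. Therefore
$$Z(w)=1+\|w\|+1/\theta(w)\qquad\text{satisfies}\qquad\mathbb EZ^4\le Ct^4. \tag{5}$$

*A vector field.* For $\mathcal J\subset[t]$ with $|\mathcal J|\le5$, let $v_{\mathcal J}$ be the minimum-norm solution of $\langle c_l,v\rangle=u_l$ for $l\in\mathcal J$. Then $\|v_{\mathcal J}\|^2\le5/0.6<9$. On $\{\theta>0\}$, put
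$$p_l(w)=\min\left\{1,\ 2-\frac{2\min\{|\ell_l(w)|,\theta(w)\}}{\theta(w)}\right\}\in[0,1].$$
At most four of these numbers are nonzero. Let $\mathcal J$ contain each $l$ independently with probability $p_l(w)$, and define $\eta(w)=\mathbb E_{\mathcal J}\,v_{\mathcal J\cup\{i\}}$. Then $\|\eta\|\le3$, and
$$\langle c_l,\eta(w)\rangle=u_l\quad\text{whenever } l=i\text{ or }|\ell_l(w)|\le\theta(w)/2. \tag{6}$$
Both $\theta$ and $\min\{|\ell_l|,\theta\}$ are $1$-Lipschitz, so $|p_l(w)-p_l(\tilde w)|\le4\|w-\tilde w\|/\theta(w)$. At most eight of these differences are nonzero. Coupling the two random sets coordinate by coordinate gives
$$\|\eta(w)-\eta(\tilde w)\|\le192\,\|w-\tilde w\|/\theta(w). \tag{7}$$
At almost every $w$, the numbers $|\ell_l(w)|$ are distinct. Near such a point, $\eta$ takes values in the span of at most five fixed vectors. Thus, almost everywhere, $\nabla\eta$ has rank at most five and norm at most $192/\theta$.

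*A change of variables.* On the open set $\mathcal G=\{\theta>0,\ |\zeta|Z<10^{-3}\}$, define $T(w)=w-\zeta\eta(w)$. By (7), $\zeta\eta$ is $1/5$-Lipschitz on $\mathcal G$, so $T$ is injective. For $w'\in\mathcal G$,
$$\ell_l(T(w'))+\zeta u_l=\ell_l(w')+\zeta\big(u_l-\langle c_l,\eta(w')\rangle\big).$$
The last term vanishes in the cases listed in (6). In all other cases its size is at most $4|\zeta|<\theta(w')/2<|\ell_l(w')|$. Hence
$$\operatorname{Obs}(T(w'),\zeta u)=\operatorname{Obs}(w',0).$$

Suppose that $\theta(w_0)>0$ and $|\zeta|Z(w_0)<10^{-3}/2$. On the closed ball of radius $3|\zeta|$ around $w_0$ we have $Z\le2Z(w_0)$, so this ball lies in $\mathcal G$. The map $w\mapsto w_0+\zeta\eta(w)$ is a contraction of the ball into itself. Its fixed point shows that $w_0\in T(\mathcal G)$. By (5) and Markov's inequality,
$$e_\zeta:=\Pr[w\notin T(\mathcal G)]\le\min\{1,Ct^4\zeta^4\}.$$
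Set $w'=T^{-1}(w)$ if $w\in T(\mathcal G)$, and otherwise let $w'$ be a fresh standard Gaussian vector. This proves the first claim.

*The density.* The change-of-variables formula for injective Lipschitz maps gives
$$\Lambda_\zeta(w)=e_\zeta+\mathbb 1_{\mathcal G}(w)\exp\Big(\zeta\langle w,\eta\rangle-\tfrac12\zeta^2\|\eta\|^2\Big)\det(I-\zeta\nabla\eta).$$
Let $\Psi=\langle w,\eta\rangle-\operatorname{div}\eta$. This function does not depend on $\zeta$, and $|\Psi|\le CZ$ by the rank bound. Expanding the exponential and the determinant on $\mathcal G$, again using the rank bound, yields
$$|\Lambda_\zeta-e_\zeta-1|\le C|\zeta|Z,\qquad|\Lambda_\zeta-e_\zeta-1-\zeta\Psi|\le C\zeta^2Z^2.$$
Both inequalities also hold almost everywhere outside $\mathcal G$, where $\Lambda_\zeta=e_\zeta$ and $|\zeta|Z\ge10^{-3}$. The two norm bounds now follow from (5) and $e_\zeta\le C\min\{t|\zeta|,t^2\zeta^2\}$. ∎

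The next lemma shows that a common, unobserved Gaussian shift contributes only at second order.

**Lemma C.2.** *Let $\Lambda^1_\zeta,\dots,\Lambda^B_\zeta$ be families of densities from Lemma C.1. Let $\gamma\sim\mathcal N(0,1)$ and $\tau>0$. The law with density $\mathbb E_\gamma\prod_b\Lambda^b_{\tau\gamma}(w_b)$ relative to $\mathcal N(0,I_{Br})$ has Kullback–Leibler (KL) divergence at most $CB^2t^4\tau^4$ from $\mathcal N(0,I_{Br})$.*

*Proof.* Put $\beta=C_0Bt^2\tau^2$. If $\beta\ge1/2$, convexity and $\mathrm{KL}\le\chi^2$ bound the divergence by $\sum_b\mathbb E\|\Lambda^b_{\tau\gamma}-1\|^2\le\beta\le2\beta^2$.

Suppose $\beta<1/2$. Let $\gamma'$ be an independent copy of $\gamma$, and put
$$X_b=\langle\Lambda^b_{\tau\gamma}-1,\Lambda^b_{\tau\gamma'}-1\rangle\ge-1,\qquad X=\sum_bX_b.$$
The first norm bound gives $|X|\le\beta|\gamma\gamma'|$. The second, together with the symmetry of $\gamma$, gives
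$$\mathbb EX_b=\|\mathbb E_\gamma\Lambda^b_{\tau\gamma}-1\|^2\le(\beta/B)^2.$$
Consequently,
$$\chi^2=\mathbb E\prod_b(1+X_b)-1\le\mathbb Ee^X-1\le\mathbb EX+\tfrac12\mathbb E\big[X^2e^{|X|}\big]\le C\beta^2,$$
because $|X|\le(\gamma^2+\gamma'^2)/4$. ∎

### C.2 The hard distributions

**Proposition C.3.** *There is an absolute constant $c_1>0$ with the following property. Let $g$ be as in Theorem 4.4. Fix integers $N,P,B\ge1$ and $t\ge6$, and let $r=\lceil400\log t\rceil$. For all sufficiently large $d$, every decoder has*
$$\mathcal E(\hat f)\ge c_1a_*\min\left\{\frac{Bt}N,\ \frac1{t^2\sqrt{PB}}\right\} \tag{8}$$
*for some $\mu$ that satisfies Assumption 2 and whose features lie in a finite subset of a union of $B$ subspaces of dimension $r+2$.*

*Proof.* Let $\sigma$ be $c_0$ times the minimum in (8), where $c_0\le1/2$ is a small absolute constant. Put $\tau^2=\sigma/(1-\sigma)\le2\sigma$.

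*Step 1: The prior.* Let $d_0=Br+2$. Decompose $\mathbb R^{d_0}$ orthogonally into two unit vectors $e_*,e_0$ and $B$ copies of $\mathbb R^r$. Write $c_l^{(b)}$ for the vector $c_l$ of Section C.1 placed in the $b$th copy. Draw independent uniform signs $u_{b,l}$, and set
$$z_{b,l}=\frac1{\sqrt2}\Big(e_*+\sqrt{1-\sigma}\,c_l^{(b)}+\sqrt\sigma\,u_{b,l}\,e_0\Big),\qquad(b,l)\in[B]\times[t].$$
Let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry. A feature vector is $Uz_{b,l}$ for a uniform index $(b,l)$. Choose $q\ge1$ attaining $a_*$, and let
$$f_\mu(x)=\sqrt{a_q}\,\langle Ue_0,x\rangle\langle Ue_*,x\rangle^{q-1}.$$
This is the inner product of the feature $\sqrt{a_q}\,x^{\otimes q}$ with a unit tensor, so $\|f_\mu\|_{\mathcal H}\le1$. The labels take values $\pm1$ with mean
$$f_\mu(Uz_{b,l})=\sqrt{a_*\sigma}\,u_{b,l}.$$

Let $(b_*,i)$ be the index of the test point $x$. We will show that $\operatorname{sign}\hat f(x)\ne u_{b_*,i}$ with probability at least $1/4$ under this prior. The average risk is then at least $a_*\sigma/4$, which proves (8). We condition on $i$ throughout.

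*Step 2: Removing the projections and the raw test point.* Put $z=z_{b_*,i}$ and $\Gamma=\Omega U$. The prediction depends on $\Omega$, on $x=Uz$, on the labels, and on the signs of $\Gamma z_{b,l}$ at the training indices.

Condition on $u$, all indices and the labels, which are jointly independent of $(\Omega,U)$. We have $\Gamma z=\Omega x$. Given also $(\Omega,x)$, the restriction of $U$ to $z^\perp$ is a uniform isometry into $x^\perp$. Hence, in an orthonormal basis of $z^\perp$, the restriction of $\Gamma$ is distributed as
$$\left(\frac{\Omega(I-xx^T)\Omega^T}{d-1}\right)^{1/2}\sqrt{d-1}\;O,$$
where $O$ is the $P\times(d_0-1)$ corner of a Haar orthogonal matrix of order $d-1$.

As $d\to\infty$, the first factor tends to $I_P$ in probability. A fixed-size corner of a Haar orthogonal matrix, multiplied by the square root of the order, converges in total variation to a standard Gaussian matrix (Diaconis et al., 1992). For large $d$ we may therefore, at a cost of $1/20$ in total variation, replace $\Gamma$ by
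$$\Gamma^\circ=\Omega xz^T+\Xi(I-zz^T),$$
where $\Xi$ is an independent standard Gaussian matrix. The required $d$ does not depend on the decoder.

Whatever the values of $u$, the indices and the labels, $\Gamma^\circ$ is standard Gaussian. The conditional law of $(\Omega,x)$ given $\Gamma^\circ$ is its law given $\Omega x=\Gamma^\circ z$. Thus $(\Omega,x)$ can be simulated from the vector $\Gamma^\circ z$ alone.

*Step 3: Applying the coupling.* Write a row of $\Gamma^\circ$ as $(\gamma_*,\gamma,w_1,\dots,w_B)$, and put $o=\gamma_*/\sqrt{1-\sigma}$. Its inner product with $z_{b,l}$ is
$$\sqrt{(1-\sigma)/2}\;\big(o+\langle c_l,w_b\rangle+\tau\gamma\,u_{b,l}\big).$$
The prediction can therefore be simulated from the indices, the labels, and the values $\operatorname{Obs}(w_b,\tau\gamma u_{b,\cdot})$ for all rows and all $b$.

Conditionally on $u$ and all pairs $(o,\gamma)$, apply Lemma C.1 independently to each row and block, with $\zeta=\tau\gamma$. Replace each observation by $\operatorname{Obs}(w_b',0)$. The probability that any observation changes is at most
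$$CPBt^4\tau^4\le Cc_0^2\le1/20.$$
Let $Y$ consist of the training indices, the labels, and the offsets $o$ and vectors $w_b'$ of all rows. The simulated prediction is now a randomized function of $(Y,b_*)$, and $b_*$ is uniform and independent of $(u,Y)$.

*Step 4: Bounding the information.* Let $u^*=(u_{b,i})_{b\in[B]}$, and let $u^-$ collect the remaining signs. We compare the law of $Y$ given $u$ with a reference law that depends only on $u^-$. Under the reference law, all $w_b'$ are independent standard Gaussian vectors, and the labels at indices of the form $(b,i)$ are fair coins. Everything else is unchanged.

In expectation, $N/t$ labels are affected, and each contributes KL divergence at most $a_*\sigma\le\sigma$. By Lemma C.2, applied conditionally on $o$, each row contributes at most $CB^2t^4\sigma^2$. Since the signs are independent,
$$\sum_bI(u_{b,i};Y)\le I(u^*;Y\mid u^-)\le\frac{N\sigma}t+CPB^2t^4\sigma^2\le(c_0+Cc_0^2)B\le\frac B{50}$$
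for small $c_0$. By Pinsker's and Jensen's inequalities, any guess of $u_{b_*,i}$ from $(Y,b_*)$ is correct with probability at most
$$\frac12+\frac1B\sum_b\sqrt{I(u_{b,i};Y)/2}\le\frac35.$$
After accounting for Steps 2 and 3, the original decoder errs with probability at least $2/5-1/10>1/4$. ∎

### C.3 Choosing the parameters

**Proof of Theorem 4.4, part 1.** Use the prior of Step 1 with $t=r=1$, a single unit vector in each block, $B=N$ and $\sigma=1/(100P)$. Every such distribution belongs to $\Pi_d(\epsilon)$, because $\epsilon\ge N^{-1/2}$. Step 2 is unchanged.

No coupling is needed. Let $Y$ contain the training indices, the labels, and the numbers $o$, $\gamma$ and $w_b+\tau\gamma u_{b,1}$ for every row and block. Comparing with the law that has $\tau=0$ and fair labels gives
$$I(u;Y)\le N\sigma+PB\tau^2/2\le B/50.$$
The end of Step 4 then gives risk at least $a_*\sigma/4$. ∎

For the remaining parts, we bound the effective dimension of the distributions in Proposition C.3. Split the expansion of $g$ at degree $L$, and put $\nu=\binom{r+2+L}L$. Polynomials of degree at most $L$, restricted to the support, span a space of dimension at most $B\nu$. The integral operator of the low-degree part therefore has rank at most $B\nu$. That of the remainder is PSD with trace $\sum_{q>L}a_q$. By (3),
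$$\mathcal D(\epsilon)\le B\nu+\frac1\epsilon\sum_{q>L}a_q. \tag{9}$$

**Proof of part 2.** The sum in (9) vanishes, and $\nu\le(r+3)^L\le(C\log t)^L$. Choose $t=\lceil C_1A\log^LA\rceil$, where $C_1$ depends only on $g$ and is large enough that, for every $A\ge2$,
$$t\ge6\qquad\text{and}\qquad c_1a_*\,t/\nu\ge2A.$$
For $C_g$ large enough, $\nu\le C_g\log^LA\le N\epsilon$. Set $B=\lfloor N\epsilon/\nu\rfloor$, so that $N\epsilon/(2\nu)\le B\le N\epsilon$. By (9), the hard distributions lie in $\Pi_d(\epsilon)$. The two terms in (8) satisfy
$$c_1a_*\frac{Bt}N\ge A\epsilon,\qquad
\frac{c_1a_*}{t^2\sqrt{PB}}\ge\frac{c_1a_*\sqrt{C_g}\,A^{7/2}}{t^2}\,\epsilon\ge A\epsilon.$$
The last inequality holds for large $C_g$, because $t^2/A^{5/2}$ is bounded in terms of $g$. ∎

**Proof of part 3.** Here $a_q=e^{-\kappa}\kappa^q/q!$. Put $\epsilon=N^{-\alpha}$, and choose
$$L=\left\lceil\frac{2\log N}{\log\log N}\right\rceil,\qquad t=\lceil e^{11L}\rceil=N^{o(1)},\qquad B=\left\lfloor\frac{N\epsilon}{2\nu}\right\rfloor.$$
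Then $\sum_{q>L}a_q\le\kappa^{L+1}/(L+1)!=N^{-2+o(1)}$. Also $r=4400L+\mathcal O(1)$, so for large $N$,
$$\nu\le\big(e(r+2+L)/L\big)^L\le e^{10L}=N^{o(1)}.$$
Since $\alpha<1$, for large $N$ we have $N\epsilon/(4\nu)\le B\le N\epsilon$, and (9) gives $\mathcal D(\epsilon)\le N\epsilon$. Finally,
$$\frac{Bt}N\ge\frac{e^L}4\,\epsilon,\qquad\frac1{t^2\sqrt{PB}}\ge N^{\delta/2-o(1)}\,\epsilon.$$
Both factors multiplying $\epsilon$ tend to infinity, so (8) completes the proof. ∎
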